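# Storage Convexifies Zero Marginal-cost Microgrids: Order-optimal Bounds for Non-concave Loads of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear prices need not clear a microgrid whose appliances have non-concave utilities, and the standard bounds on the resulting loss grow with the number of time periods. We show that batteries remove this dependence. We assume known solar output and lossless batteries with initial energy $S$, power rating $P$ and no terminal requirement. Welfare is a sum over activities with arbitrary nonnegative utilities. Each non-concave activity uses energy at most $E$, and its power profile has total variation at most $V\le 2E$. Let $B=S/E\ge16$, $R=P/V$ and $\ell=\lceil\min(E/V,S/P)\rceil$, with time measured in periods. Our results are as follows. 1) The true optimum is at least that of the convexified market with all supply reduced by a fraction of order $\min\{1,\ \log B/B+\log(2\ell)/R\}$, for any number of agents and periods, and this order is optimal. 2) A price and quantity negotiation comes arbitrarily close to this guarantee without collecting utility functions. Every procedure based on best responses to linear prices loses a fraction $\Omega(\log B/B)$ of welfare in the worst case. 3) Prosumers with concave utilities, bounded total trades and batteries of a fixed size can be split into self-sufficient pools of size about $k$ at a relative welfare loss $O(\log k/k)$, and this rate in $k$ is optimal.

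## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $t$, $T$ | Activity (or prosumer), period, number of periods |
| $\mathcal D_n$, $U_n$ | Menu of load profiles and utility of activity $n$ |
| $\mathcal Y$ | Set of feasible total supply profiles |
| $\mathcal F(S,P)$ | Output profiles of a full battery with capacity $S$ and rating $P$ |
| $E$, $V$ | Bounds on the energy and variation of a non-concave activity |
| $W^\star$ | Optimal welfare |
| $\bar W(\theta)$ | Convexified optimum with supply scaled by $\theta$ |
| $\pi$ | Price vector |

*Notation:* Each period has unit length, logarithms are to base 2, and vector inequalities are componentwise. We write $c(m)=4\lceil\log m\rceil+2$.

## I. Introduction

In a microgrid supplied only by solar panels and batteries, the price of electricity comes from the value of consumption when energy is scarce. Lee, Henriquez-Auba, Poolla and Callaway [1] analyze such prices and propose a peer-to-peer (P2P) negotiation, which they prove convergent for two agents and one period. Their theory needs strictly concave utilities. Yet a pump is on or off, and half a washing cycle is worthless. They name non-concave utilities as a limitation that they expect to resist theoretical analysis. They also ask for guarantees when a large community negotiates in small pools.

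The usual tool for non-convex markets is the Shapley–Folkman lemma [2]. With $T$ balance constraints, it bounds the duality gap by $T+1$ times the largest individual non-convexity [3]. Refinements and constructive versions appear in [4]–[6]. Vujanic et al. [7] and Milgrom and Watt [8] obtain feasible outcomes by solving a convexified problem with resources held back, an idea we also use. Singhal and Mitridati [9] apply the Shapley–Folkman argument to local energy markets. These guarantees are useful when participants far outnumber constraints, which a village with a finely divided horizon cannot ensure. Nguyen, Peivandi and Vohra [10] implement lotteries over small bundles with a bounded excess of each good. For electricity, that allows an excess in every period, and the excesses can add up to more than any battery holds. For pools, the effectiveness of small groups is a classical theme [11], and matching and partitioning of energy communities are studied in [12], [13]. We know of no bound for either question that uses storage to remove the dependence on the horizon.

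Lee et al. observe that a battery is often indifferent among many dispatches, so that prices cannot control it. We put this freedom to work. The consumers' discrete choices can be coordinated so that their cumulative imbalance stays small, and a small share of the batteries then absorbs it. Under the assumptions stated in the abstract, our contributions are:

1. In Section II, we show that every lottery over load profiles that is feasible on average in a slightly smaller microgrid can be carried out with certainty in the real one. This bounds the relative duality gap by $O(\log B/B+\log(2\ell)/R)$. When that bound is below one, it also gives prices at which every consumer is exactly optimal and no subsidy is needed.
2. In Section III, we give a negotiation that approaches this guarantee for any number of agents and periods. We also construct small pools for prosumers with bounded total trades.
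3. In Section IV, we prove that both terms of the supply reduction are necessary. The term $\log B/B$ is also necessary as a loss of welfare, and the rate $\log k/k$ is necessary for pools.

The rounding method comes from discrepancy theory. It combines the linear-algebra argument of Beck and Fiala [14], the repeated coarsening that Bohus [15] used for permutations, and mean-preserving steps as in [16]. Applied to the whole horizon, it would give an error growing with $\log T$. We avoid this by measuring time in expected energy consumed and by controlling power and energy on separate scales. The lower bounds use Haar functions, a standard source of discrepancy examples [17].

## II. Centralized Welfare Maximization

### A. Utility maximization model

*Supply.* We use the ideal battery model of [1]. Solar output can be chosen between zero and a known profile. Battery $i$ has initial charge $s_{i,0}$, and its discharge $p_{i,t}$ satisfies

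$$|p_{i,t}|\le \bar P_i,\qquad 0\le s_{i,0}-\sum_{\tau\le t}p_{i,\tau}\le \bar S_i .$$

The set $\mathcal Y\subset\mathbb R^T$ of total outputs is compact, convex and contains $0$. The set $\theta\mathcal Y$ describes the microgrid with all solar output, ratings, capacities and initial charges multiplied by $\theta$. Define

$$\mathcal F(S,P)=\Big\{b\in\mathbb R^T:\ |b_t|\le P,\ \ 0\le\sum_{\tau\le t}b_\tau\le S\ \ \forall t\Big\}.$$

The microgrid has *reserve* $(S,P)$, with $S,P>0$, if there are shares $a_i\ge0$ summing to one such that $s_{i,0}\ge a_iS$ and $\bar P_i\ge a_iP$. Letting battery $i$ produce $a_ib$ shows that $\mathcal F(S,P)\subseteq\mathcal Y$.

*Demand.* Each consumer's utility is a sum over finitely many *activities*. Activity $n$ has a compact menu $\mathcal D_n\subset\mathbb R^T_+$ containing $0$, and an upper semicontinuous utility $U_n\ge0$ with $U_n(0)=0$. It is *divisible* if $\mathcal D_n$ is convex and $U_n$ is concave, and *lumpy* otherwise. Divisible activities may have any size. Every profile $d$ of a lumpy activity must satisfy

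$$\sum_{t=1}^T d_t\le E,\qquad \sum_{t=1}^{T+1}|d_t-d_{t-1}|\le V,\qquad d_0=d_{T+1}=0. \tag{1}$$

The first bound implies the second with $V=2E$, so we take $0<V\le2E$. An appliance that runs once at power $D$ has variation $2D$. Nothing else is assumed: an activity may be shiftable, have start-up costs, or need energy at widely separated times.

A dispatch $(d_n)$ is *feasible* if $\sum_nd_n\le y$ for some $y\in\mathcal Y$. Allowing surplus is harmless, since it can be removed by curtailing solar, or by reducing a discharge together with that battery's next charge. Let $W^\star$ be the largest value of $\sum_nU_n(d_n)$ over feasible dispatches.

*Convexification.* A *plan* gives each lumpy activity a finite lottery on its menu and each divisible activity a single profile. It is *$\theta$-feasible* if its mean total load is at most $\theta y$ for some $y\in\mathcal Y$. Let $\bar W(\theta)$ be the largest expected welfare of such a plan. This function is concave and nondecreasing with $\bar W(0)=0$. Hence $\bar W(\theta)\ge\theta\bar W(1)\ge\theta W^\star$ for $\theta\in[0,1]$.

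Put $\Pi(\pi)=\max_{y\in\mathcal Y}\pi\cdot y$ and

$$L_\theta(\pi)=\sum_n\max_{d\in\mathcal D_n}\big(U_n(d)-\pi\cdot d\big)+\theta\,\Pi(\pi).$$

The constant profile $y^\circ_t=\min(P,S/T)$ is positive and lies in $\mathcal Y$. Slater's condition therefore gives $\bar W(\theta)=\min_{\pi\ge0}L_\theta(\pi)$ for $\theta>0$. In particular, $\bar W(1)-W^\star$ is the duality gap.

### B. Theoretical analysis

**Lemma 1 (Absorbing an imbalance).** *Suppose $|g_t|\le p$ for all $t$, and the sum of $g$ over every interval of periods is at most $s\ge0$. Then $g\le b$ for some $b\in\mathcal F(s,p)$.*

**Proof:** Let $D_0=0$, $D_t=\max(0,D_{t-1}+g_t)$ and $b_t=D_t-D_{t-1}$. Then $D_t$ is the largest sum of $g$ over a possibly empty interval ending at $t$, so $0\le D_t\le s$. Also $b_t=\max(-D_{t-1},g_t)$, so $b_t\ge g_t$ and $|b_t|\le|g_t|$. $\square$

**Lemma 2 (Rounding along chains).** *Consider finitely many finite lotteries whose options carry vectors of $\ell_1$-norm at most one. Partition the coordinates into ordered lists, called chains. One can randomly select one option from each lottery, with the prescribed marginal probabilities, so that the following holds in every outcome. Let the error be the sum of the selected vectors minus its mean. In a chain of length at most $m$, the error summed over the whole chain is at most $2$ in absolute value. Over any initial segment it is at most $c(m)$.*

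**Proof:** We move the probabilities until all are $0$ or $1$. An option is *live* while its probability is strictly between $0$ and $1$, and only live options move. The *weight* of a set of coordinates is the sum of the absolute entries of all live options on that set. Any subsequent change in the expected sum over the set is at most its present weight.

Each chain has a stage $r$ and at most $2^r$ *pinned* initial segments, one of which is the whole chain. It starts at $r=\lceil\log m\rceil$ with all initial segments pinned. Before each move, update every unreleased chain as follows, repeating as long as its weight $w$ is at most $2^{r+1}$.

- If $r=0$, *release* the chain by removing its pins for good.
- Otherwise decrease $r$ by one and replace the pins. With the new $r$, pin the whole chain and, for $i=1,\dots,2^r-1$, the shortest initial segment of weight at least $iw/2^r$.

After a replacement, every initial segment consists of a pinned or empty segment followed by coordinates of weight at most $w/2^r\le4$.

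Suppose $F>0$ options are live. The chains have total weight at most $F$, and after the updates each unreleased chain has fewer pins than half its weight. Hence there are fewer than $F/2$ pins. At most $F/2$ lotteries have a live option, since each such lottery has at least two. There is therefore a nonzero direction $v$, supported on the live options, that preserves every lottery's total probability and the expected sum over every pinned segment.

Let $\alpha,\beta>0$ be the largest steps along $v$ and $-v$ that keep all probabilities in $[0,1]$. Take them with probabilities $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$, respectively. The move has mean zero and reduces $F$. The process thus ends with the prescribed marginals.

An initial segment accumulates no error in the first stage, at most $4$ in each of the $\lceil\log m\rceil$ later stages, and at most $2$ after release. The whole chain stays pinned until release. $\square$

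**Lemma 3 (Balancing with a small battery).** *Give each of finitely many activities a finite lottery over nonnegative profiles satisfying (1), and let $\bar d$ be the mean total load. For integers $m,\ell\ge1$ put*

$$\rho=6/m,\qquad s=(6c(m)+8)E,\qquad p=6Vc(\ell)+6E/\ell .$$

*There is a random selection with the prescribed marginals whose total load $d$ satisfies, in every outcome,*

$$d\le(1+\rho)\bar d+b\quad\text{for some } b\in\mathcal F(s,2p).$$

**Proof:** Discard profiles of probability zero. We encode each profile $x$ by three families of coordinates.

Pad the horizon with empty periods and cut it into windows of $\ell$ periods. The first two families are:

- (a) for each window, the chain of its $\ell$ differences $(x_t-x_{t-1})/(3V)$;
- (b) for each window, a chain with the single coordinate $\sum_{t\in\text{window}}x_t/(3E)$.

Call period $t$ *light* if $0<\rho\bar d_t\le p$. Lay the light periods end to end in time order, giving period $t$ a segment of length $\bar d_t$. Spread each $x_t$ uniformly over its segment. The mean total energy in any interval of this line then equals the interval's length. Cut the line into cells of length $E$, and group the cells into chains of $m$ consecutive cells. The last cell and the last chain may be shorter. The third family is:

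- (c) for each cell, the energy of $x$ in that cell divided by $3E$.

By (1), each family has $\ell_1$-norm at most $1/3$. Apply Lemma 2 and write $z=d-\bar d$.

*Power.* By (a), two values of $z$ in the same window differ by at most $6Vc(\ell)$. By (b), the average of $z$ over a window is at most $6E/\ell$ in absolute value. Hence

$$|z_t|\le p\quad\text{for all }t. \tag{2}$$

*Energy.* Take an interval of length $\lambda>0$ on the line, and round its ends outward to cell boundaries. This adds at most $2E$ to its length and, since loads are nonnegative, does not reduce its selected energy. Suppose the enlarged interval starts in chain $i$ and ends in chain $j$. Its error equals the error of an initial segment of chain $j$, plus the errors of the whole chains $i,\dots,j-1$, minus the error of an initial segment of chain $i$. It is therefore at most $6Ec(m)+6E(j-i)$.

The chains strictly between $i$ and $j$ lie in the original interval, so $(j-i-1)mE\le\lambda$. The selected energy in the original interval is thus at most

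$$\lambda+2E+6Ec(m)+6E+6\lambda/m=(1+\rho)\lambda+s. \tag{3}$$

*Battery dispatch.* Put $g_t=d_t-(1+\rho)\bar d_t$ in light periods and $g_t=0$ in the others. By (2), $|g_t|\le2p$. By (3), all interval sums of $g$ are at most $s$. In a period that is not light, either $d_t=\bar d_t=0$ or $d_t\le\bar d_t+p<(1+\rho)\bar d_t$. Thus $d\le(1+\rho)\bar d+g$ throughout, and Lemma 1 supplies $b$. $\square$

From now on let

$$B=\frac SE,\qquad R=\frac PV,\qquad \ell=\Big\lceil\min\Big(\frac EV,\frac SP\Big)\Big\rceil,\qquad \varphi=\frac{\log 2B}{B}+\frac{\log2\ell}{R},$$

and, for $B\ge1$,

$$\varepsilon=\frac{24\lceil\log B\rceil+38}{B}+\frac{48\lceil\log\ell\rceil+36}{R}\ \le\ 84\varphi. \tag{4}$$

**Theorem 4 (Convexification by storage).** *Suppose the microgrid has reserve $(S,P)$, all lumpy activities satisfy (1), $B\ge1$ and $\varepsilon<1$. Put $\theta=1-\varepsilon$. For every $\theta$-feasible plan there is a random dispatch that is feasible in every outcome and gives each activity exactly its planned lottery. Consequently*

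$$W^\star\ \ge\ \bar W(1-\varepsilon)\ \ge\ (1-\varepsilon)\,\bar W(1).$$

**Proof:** Apply Lemma 3 to the lumpy activities with $m=\lceil B\rceil$, and put $\kappa=\max(s/S,\,2p/P)$. We have $\rho\le6/B$ and $s/S=(24\lceil\log B\rceil+20)/B$. The choice of $\ell$ gives $E/(\ell P)\le1/R+1/B$, so

$$\frac{2p}{P}\le\frac{48\lceil\log\ell\rceil+36}{R}+\frac{12}{B}.$$

Hence $\rho+\kappa\le\varepsilon$, and $(1+\rho)\theta+\kappa\le1$.

Let $\theta y$, with $y\in\mathcal Y$, bound the plan's mean total load. After adding the divisible loads, the realized total is at most $(1+\rho)\theta y+b$. Here $b\in\kappa\mathcal F(S,P)\subseteq\kappa\mathcal Y$. This supply lies in $\mathcal Y$, because $\mathcal Y$ is convex and contains $0$.

For an optimal plan, the expected welfare is $\bar W(\theta)$, and some outcome attains at least this value. $\square$

**Corollary 5 (Prices without subsidy).** *Under the assumptions of Theorem 4, there are prices $\pi\ge0$ and a feasible dispatch in which every activity maximizes $U_n(d)-\pi\cdot d$ over its menu and consumers pay at least $(1-\varepsilon)\Pi(\pi)$ in total.*

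**Proof:** Take an optimal $\theta$-feasible plan, with mean total load $\bar d$, and a minimizer $\pi$ of $L_\theta$. Then

$$\bar W(\theta)=\sum_n\mathbb E\big[U_n(d_n)-\pi\cdot d_n\big]+\pi\cdot\bar d\ \le\ L_\theta(\pi)=\bar W(\theta).$$

Equality forces every profile used by the plan to be a best response, and forces $\pi\cdot\bar d=\theta\Pi(\pi)$. Some outcome of Theorem 4 has payments at least their mean. $\square$

Since $\Pi$ is the sum of the suppliers' maximal profits, this revenue can be divided so that each generator and battery receives at least $1-\varepsilon$ times its maximal profit.

**Remark 1 (Quantities must be coordinated).** Let a battery be the only supply, and let $\lfloor2\theta B\rfloor$ loads of energy $E$ each run with probability $1/2$. Suppose $B\to\infty$ and $1-\theta=o(B^{-1/2})$. By the central limit theorem, independent draws overdraw the battery with probability tending to $1/2$.

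**Remark 2 (Strategic consumers).** Suppose supply, menus and the set of divisible activities are public. Choosing an optimal $\theta$-feasible plan with Vickrey–Clarke–Groves payments is truthful for risk-neutral consumers. Theorem 4 preserves each activity's lottery, so the resulting feasible mechanism is truthful in expectation. This is the reduction of Lavi and Swamy [18].

The constants in (4) are not optimized, and the bound is informative only when $B$ and $R$ are in the hundreds or more. For the period-by-period utilities of [1], with concavity dropped, the constant is small and the logarithms disappear.

**Theorem 6 (Single-period activities).** *Suppose each lumpy activity draws at most $E$, all in one fixed period. If $\varepsilon=2E/\min(S,P)<1$, the conclusions of Theorem 4 and Corollary 5 hold with this $\varepsilon$. The activities can be settled one at a time, in time order, without knowledge of later lotteries.*

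**Proof:** Let $Z_j$ be the selected energy of the first $j$ lumpy activities minus its mean. We maintain that the possible values of $Z_j$ lie in an interval of length $E$.

Given $Z_{j-1}$, draw $u$ uniformly from the quantile interval of its realized value. Then $u$ is uniform on $(0,1)$, and $Z_{j-1}$ is a nondecreasing function of $u$. Select the energy of activity $j$ as a nonincreasing function of $u$ with the prescribed law. Both functions have oscillation at most $E$ and they move in opposite directions, so their sum also has oscillation at most $E$.

Since $Z_j$ has mean zero, $|Z_j|\le E$. All interval sums of $d-\bar d$ are therefore at most $2E$ in absolute value. Lemma 1 gives the conclusion of Lemma 3 with $\rho=0$ and $b\in\mathcal F(2E,2E)$. The remaining arguments are unchanged. $\square$

The coupling in this proof is the standard countermonotone one (see [19]). It plays the role that sum-up rounding plays in integer optimal control [20].

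## III. Peer-to-peer Negotiation

### A. Negotiating with lumpy loads

As in [1], one agent quotes prices and the others answer with quantities. The quoting agent knows $E$, $V$, the reserve and its shares, and which activities are divisible. It receives load profiles but no utility values. The price update is the dual subgradient method with primal averaging [21]. The settlement step turns its average into a feasible dispatch.

**Algorithm 1.** Fix $0<\theta'<\theta=1-\varepsilon$ and a step $\alpha>0$. Set $\pi^1=0$. For $M=1,2,\dots$:

1. Quote $\pi^M$. Each activity returns a maximizer $d_n^M$ of $U_n(d)-\pi^M\cdot d$. Each supplier returns a profit-maximizing output, and these total $y^M$. Ties may be broken arbitrarily.
2. Set $g^M=\sum_nd_n^M-\theta'y^M$ and $\pi^{M+1}=\max(0,\pi^M+\alpha g^M)$.
3. If $\frac1M\sum_{i\le M}g^i\le(\theta-\theta')y^\circ$, stop and settle. Give each divisible activity its average reply, and each lumpy activity the uniform lottery over its replies. Then select profiles by Theorem 4.

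Settlement uses only the submitted profiles and solves at most one linear system per profile. Each battery's final dispatch is a multiple of its average offer plus its share of one common balancing profile.

**Theorem 7 (Performance of Algorithm 1).** *Make the assumptions of Theorem 4. Let $G$ bound the Euclidean norm of every possible $g^M$, and let $\hat U=\sum_n\max U_n$. Algorithm 1 stops within*

$$\Big\lceil\frac{2\hat U/\alpha+G^2}{(\theta-\theta')^2\min(P,S/T)^2}\Big\rceil$$

*rounds. Its dispatch is always feasible and has expected welfare at least $\theta'W^\star-\alpha G^2/2$.*

**Proof:** Let $U^i=\sum_nU_n(d_n^i)$. Because the replies are optimal, $U^i-\pi^i\cdot g^i=L_{\theta'}(\pi^i)\ge\bar W(\theta')$. Summing the inequalities $\|\pi^{i+1}\|^2\le\|\pi^i\|^2+2\alpha\pi^i\cdot g^i+\alpha^2G^2$ gives

$$0\le\|\pi^{M+1}\|^2\le2\alpha\sum_{i\le M}\big(U^i-\bar W(\theta')\big)+M\alpha^2G^2. \tag{5}$$

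Since $\alpha\sum_{i\le M}g^i\le\pi^{M+1}$, every coordinate of the average of the $g^i$ is at most $\big((2\hat U/\alpha+G^2)/M\big)^{1/2}$. This proves the bound on rounds.

At termination, the mean load is at most $\frac{\theta'}M\sum_iy^i+(\theta-\theta')y^\circ$, which belongs to $\theta\mathcal Y$. Theorem 4 therefore applies. By concavity of the divisible utilities, expected welfare is at least $\frac1M\sum_iU^i$. By (5), this is at least $\bar W(\theta')-\alpha G^2/2\ge\theta'W^\star-\alpha G^2/2$. $\square$

Taking $\theta'$ close to $\theta$ and $\alpha$ small approaches the fraction $1-\varepsilon$. This fraction does not depend on the size of the market or on $T$, although the number of rounds does.

### B. Small negotiation pools

Assigning a prosumer to a pool is another indivisible choice, so the same rounding applies. In this subsection $n$ indexes prosumers. Prosumer $n$ has its own convex supply set $\mathcal Y_n\supseteq\mathcal F(S_0,P_0)$.

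**Theorem 8 (Self-sufficient pools).** *Let $N\ge k\ge40$. Consider a dispatch of $N$ prosumers with consumptions $d_n$, outputs $y_n\in\mathcal Y_n$ and trades $q_n=d_n-y_n$ summing to zero. Suppose each $q_n$ has $\sum_t|q_{n,t}|\le E$ and variation at most $V$, measured as in (1). Put $\ell_0=\lceil E/V\rceil$ and*

$$\varepsilon_k=\frac1k\max\Big\{\frac{8E\,(5c(k)+11)}{S_0},\ \frac{40V\,(c(\ell_0)+1)}{P_0}\Big\}.$$

*If $\varepsilon_k<1$, the prosumers can be partitioned into pools of at most $k+10$ members such that each pool, trading only internally, can supply $(1-\varepsilon_k)d_n$ to every member. With concave utilities vanishing at zero, each prosumer keeps at least $1-\varepsilon_k$ times its utility of consumption.*

**Proof:** Let $J=\lceil N/k\rceil$, so that $k/2\le N/J\le k$. Give each prosumer the uniform lottery over $J$ pools. Regard trades as constant within periods, and cut time into $k$ consecutive cells that carry equal shares of $\sum_n\int|q_n|$.

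Each pool has its own coordinates, and the option of joining a pool has entries only there. Before division by $5$, the entries are:

- one chain of the $k$ numbers $\int_{\text{cell}}q_n/E$;
- for each cell, a chain with the single coordinate $\int_{\text{cell}}|q_n|/E$;
- the window differences of $q_n$ divided by $V$, and its window totals divided by $E$, arranged as in (a) and (b) of Lemma 3 with window length $\ell_0$;
- a chain with the single coordinate $1$.

These five families each have norm at most one. Fix any outcome of Lemma 2.

Every pool has size within $10$ of $N/J$, hence between $k/4$ and $k+10$. Its total trade $z$ has mean zero under the lotteries. At cell boundaries, the cumulative sum of $z$ is at most $5Ec(k)$ in absolute value. Within one cell, the members trade a total volume of at most $NE/(kJ)+10E\le11E$. All interval sums of $z$ are therefore at most $s=2E(5c(k)+11)$. The argument for (2) gives $|z_t|\le p=10V(c(\ell_0)+1)$.

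Lemma 1 gives $b\in\mathcal F(s,p)$ with $z\le b$. If the pool has $k'\ge k/4$ members, then $b/k'\in\varepsilon_k\mathcal F(S_0,P_0)$. Member $n$ can thus produce $(1-\varepsilon_k)(y_n+b/k')\in\mathcal Y_n$. These outputs cover the scaled consumptions. $\square$

Here $E$ bounds a prosumer's trades over the whole horizon, whereas in Section II it bounds one activity. The partition is computed from the given dispatch.

## IV. Worst-case Instances

Fix $K\ge1$. Let $I$ range over the $2^K-1$ dyadic subintervals of $[0,2^K)$ of length at least two. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Each integer $0\le j<2^K$ lies in exactly $K$ of these intervals.

**Lemma 9 (Unavoidable imbalance).** *For any real numbers $\chi_I$ there is an integer $0\le j<2^K$ with $\sum_I\chi_Ih_I(j)=-\sum_{I\ni j}|\chi_I|$.*

**Proof:** Start from $[0,2^K)$ and repeatedly pass to a half on which $\chi_Ih_I\le0$. $\square$

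For the energy instances, divide time into slots $0,1,\dots,2^K$, followed by a final slot. Energy is drawn and generated evenly within a slot. We make the slots so long that the variation bound and the power ratings hold for all profiles and dispatches constructed below.

For $I=[u,v)$ with midpoint $\mu$, let $x_I^+$ draw $E/2$ in each of slots $u$ and $v$. Let $x_I^-$ draw $E$ in slot $\mu$, and let $x_I^0$ be the average of the two. Then

$$\text{the energy of }x_I^\pm-x_I^0\text{ through slot }j\text{ equals }\pm\tfrac E4h_I(j). \tag{6}$$

### A. Effect of battery energy

**Theorem 10 (Unavoidable welfare loss).** *Fix $E,V,S,P>0$ with $B\ge16$, and put $K=\lfloor\frac12\log B\rfloor$. Consider microgrids with reserve $(S,P)$ whose lumpy activities satisfy (1).*

1. *One of them has $W^\star\le\big(1-\frac{K}{8B}\big)\bar W(1)$.*
2. *Consider any procedure, possibly randomized, that outputs a feasible dispatch and learns about utilities only through best responses to linear prices. On one of these microgrids, its expected welfare is at most $\big(1-\frac K{64B}\big)W^\star$.*

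**Proof:** There is one battery, initially full, with capacity $S$ and rating $P$. Solar output is $\sum_Ix_I^0$. A divisible load in the final slot accepts up to $S$ units of energy, each worth $1/S$.

Activity $I$ has menu $\{0,x_I^+,x_I^-,x_I^0\}$, and both $x_I^\pm$ are worth $\omega=K/(4B)$. The profile $x_I^0$ is worth $0$ in microgrid $\mathsf M_0$. In microgrid $\mathsf M_1$ it is worth $\omega'=\omega-\omega/2^{K+2}$. Put $\hat W=1+(2^K-1)\omega$, and note that $\hat W\le2$.

Equal lotteries over $x_I^\pm$ show that $\bar W(1)=\hat W$. Now consider a feasible dispatch, and let $\nu$ be the number of lumpy activities that take neither $x_I^+$ nor $x_I^-$.

If $\nu=0$, Lemma 9 and (6) give a slot through which consumption is $KE/4$ below solar output. The battery then holds at most $S$, and the remaining lumpy load exceeds the remaining solar output by $KE/4$. The final load receives at most $S-KE/4$, so welfare is at most $\hat W-\omega$.

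If $\nu\ge1$, welfare in $\mathsf M_0$ is at most $\hat W-\nu\omega$. Thus $W^\star\le\hat W-\omega$ in $\mathsf M_0$, and $\hat W\le2$ gives the first claim.

For the second claim we bound both optima from below. Let all activities take $x_I^+$. The cumulative imbalance then stays within $\pm KE/4$ and ends at zero. Under the recursion of Lemma 1, the battery is never more than $KE/2\le S$ below full, and it enters the final slot at most $KE/4$ below full. Hence $W^\star=\hat W-\omega$ in $\mathsf M_0$. In $\mathsf M_1$, assigning $x_I^0$ to every activity gives $W^\star\ge\hat W-\omega/4$.

A dispatch with $\nu\ge2$ falls short of the optimum of $\mathsf M_0$ by at least $\omega$. A dispatch with $\nu\le1$ has welfare at most $\hat W-\omega/2$ in $\mathsf M_1$. This is clear if $\nu=0$ or if the exceptional activity is off. If that activity takes $x_I^0$, Lemma 9 still gives an imbalance of $(K-1)E/4$, and $K\ge2$. So for every feasible dispatch, the shortfalls in the two microgrids add up to at least $\omega/4$.

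At any prices, the payoff of $x_I^0$ is strictly below the average payoff of $x_I^+$ and $x_I^-$. The two microgrids therefore have the same best responses. With identical tie-breaking, the procedure has the same output distribution on both. On one of them its expected shortfall is at least $\omega/8\ge\omega W^\star/16$. $\square$

Thus, when the first term of $\varphi$ dominates, Algorithm 1 has the best possible order of loss among such procedures.

### B. Effect of battery power

Let $\theta^\star$ be the supremum of those $\theta\in[0,1]$ for which $W^\star\ge\bar W(\theta)$ holds in every microgrid with reserve $(S,P)$ that satisfies (1), over all horizons.

**Theorem 11 (Optimal supply reduction).** *For all $E,V,S,P>0$ with $B\ge16$ and $V\le2E$,*

$$\tfrac1{120}\min\{1,\varphi\}\ \le\ 1-\theta^\star\ \le\ 84\,\varphi .$$

**Proof:** The upper bound follows from Theorem 4. Since $\bar W(\theta)\ge\theta\bar W(1)$, Theorem 10 gives

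$$1-\theta^\star\ge\frac{\lfloor\frac12\log B\rfloor}{8B}\ge\frac{\log2B}{40B}. \tag{7}$$

If $S/P<2$, then $\ell\le2$ and $1/R<4/B$. Hence $\varphi\le3\log(2B)/B$, and (7) suffices.

Otherwise let $K=\lfloor\log\min(4E/V,S/P)\rfloor\ge1$ and $T=2^K$, and number the periods from $0$. Activity $I$ earns utility $1$ by drawing power $V/2$ throughout either half of $I$. These profiles satisfy (1). Solar output is $KV/2$ in every period. One full battery with parameters $(S,P)$ can add $P$ in every period, since $TP\le S$.

Fix $\theta\le1$ with $1-\theta<K/(4R+2K)$, so that $\theta>1/2$. Add a divisible constant load with strictly increasing linear utility and maximal power

$$\beta=\theta\,(P+KV/2)-KV/4>0.$$

Equal lotteries over the two halves have mean load $KV/4$ in each period. So a $\theta$-feasible plan gives every activity its maximal utility.

In a dispatch that does the same, the descent of Lemma 9 through the chosen halves finds a period in which $K$ lumpy activities run. The load there is $\beta+KV/2$, which exceeds $P+KV/2$ by the choice of $\theta$. Hence $W^\star<\bar W(\theta)$.

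Since $\log2\ell\le K+2\le3K$, we obtain

$$1-\theta^\star\ge\frac K{4R+2K}\ge\frac1{18}\min\Big\{1,\frac{\log2\ell}R\Big\}.$$

Combining this with (7) completes the proof. $\square$

With the battery removed, the same instance rules out every $\theta>1/2$, however large the number $K$ of overlapping activities.

### C. Effect of pool size

**Theorem 12 (Unavoidable loss from pooling).** *Let $k\ge40$, $S_0\ge E>0$ and $V,P_0>0$. There is a market with concave utilities whose optimal dispatch satisfies the trade bounds of Theorem 8, and in which every partition into pools of at most $2k$ members loses a fraction at least $E\lfloor\log k\rfloor/(24kS_0)$ of welfare.*

**Proof:** Put $K=\lfloor\log k\rfloor$. Prosumer $I$ has load $x_I^+/2$ and solar output $x_I^-/2$. There are also $4k$ identical prosumers, whose total load is $\sum_Ix_I^-/2$ and whose total solar output is $\sum_Ix_I^+/2$. Everyone has a full battery with parameters $(S_0,P_0)$ and a further load $S_0$ in the final slot. All loads are divisible and worth one per unit of energy, up to the stated profiles.

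The whole market serves every load and uses all available energy. Its welfare is at most $5kS_0+kE\le6kS_0$, and each prosumer trades at most $E$.

Consider a pool containing a fraction $f\le1/2$ of the identical prosumers. By (6), its full load minus its solar output through slot $j$ is $\frac E4\sum_I\chi_Ih_I(j)$. Here $\chi_I=1-f$ if prosumer $I$ is a member, and $\chi_I=-f$ otherwise, so $|\chi_I|\ge f$.

By Lemma 9, solar output through some slot exceeds the full load by at least $fKE/4$. The batteries started full, so this energy is lost. The fractions $f$ sum to one over the pools, giving a total loss of at least $KE/4$. $\square$

## V. Conclusions

For non-concave activities of bounded size, storage controls how far a microgrid is from a convex market, whatever the number of agents or periods. We determined the required reduction in supply up to absolute constants, as a function of battery energy and power. A negotiation in prices and quantities approaches the resulting welfare guarantee, and the same rounding produces small self-sufficient pools.

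Several limitations remain. The general constants are large, and we have not tested the method numerically. The power term is proved necessary as a reduction in supply, but not as a loss of welfare. The batteries must start with some charge and need not end with it. Dependent decisions that cannot be split into activities of bounded energy are not covered. Finally, the general settlement uses the whole horizon in advance, so uncertain solar output remains open for multi-period activities.

## Appendix A. Non-ideal Batteries

Give all batteries discharge efficiency $\sigma^+$ and charge efficiency $\sigma^-$, with no self-discharge, and put $\eta=\sigma^+\sigma^-$. Let $\mathcal Y$ be the convex set obtained by allowing simultaneous charging and discharging. Netting the two flows at equal stored energy only increases output, so this does not change which dispatches are feasible. Define the reserve by $\sigma^+s_{i,0}\ge a_iS$ and $\eta\bar P_i\ge a_iP$.

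Theorem 4 then holds with $\eta(1-\varepsilon)$ in place of $1-\varepsilon$. To see this, write $b\in\mathcal F(S,P)$ as $b^+-b^-$, its positive and negative parts. If battery $i$ discharges $a_ib^+$ and charges $a_ib^-/\eta$, its stored energy falls by $a_ib_t/\sigma^+$ in period $t$. Hence $b^+-b^-/\eta\in\mathcal Y$. For $d\ge0$, the inequality $d\le(1+\rho)\bar d+b$ implies

$$d\le(1+\rho)\bar d/\eta+b^+-b^-/\eta,$$

as one checks separately for each sign of $b_t$. The rest of the proof is unchanged.

The factor $\eta$ cannot be improved. Give each period solar output $\delta$ and one on/off load of size $e>\delta$, worth its energy. Then $\bar W(1)\ge\delta T$. A dispatch serving energy $X$ takes at most $\delta X/e$ directly from solar, and at most $\eta\delta T+\sum_is_{i,0}$ from batteries. Letting $T\to\infty$ and then $\delta\to0$ gives $\limsup W^\star/\bar W(1)\le\eta$.

## Appendix B. Network Constraints

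Attach each activity to one bus. Let $\mathcal Y$ be any compact convex set of powers deliverable to the buses, with surplus allowed at each bus. This includes linearized power flow with line limits. Suppose each bus with lumpy activities has its own reserve $(S,P)$, so that $\mathcal Y$ contains the product of the sets $\mathcal F(S,P)$ over those buses, with zero at the others.

Applying Lemma 3 at each bus proves Theorem 4 with the same $\varepsilon$, for any network. Only the local battery outputs depend on the selected profiles, so the line flows are the same in every outcome.
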